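# THE EXACT ORDER OF STABILITY OF THE CAUCHY CHARACTERIZATION BY DIRICHLET MEANS

Claude

*Autonomous unpublished manuscript*

Let $Q$ be a distribution on the real line with a finite logarithmic moment, and let $Q_M$ be the law of the mean of a Dirichlet process with parameter $MQ$. Suppose that $Q_M$ is within $\varepsilon$ of $Q$ in the Kolmogorov distance. We determine, up to factors depending only on $M$, how far $Q$ can be from the Cauchy and degenerate distributions. There is a number $M_*$ between 11 and 12 such that the answer is $\varepsilon$ for $M<M_*$, is $\varepsilon\log(e/\varepsilon)$ for $M=M_*$, and is $\varepsilon^{1-\beta}$ for $M>M_*$. Here $\beta\in(0,1)$ is the largest real part of a non-real root of $\Gamma(z+M)=\Gamma(M+1)\Gamma(z)$. More generally, when $Q_N$ and $Q_M$ are within $\varepsilon$ of each other for fixed $0<N<M$, we find the exact order of their largest possible distance from that family. In several dimensions the bounds hold for each one-dimensional projection.

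*Key words and phrases.* Dirichlet process, mean, Cauchy distribution, stability of a characterization, renewal equation.

## 1. Introduction and summary

Let $Q$ be a probability distribution on the real line, and let $P$ be a Dirichlet process (Ferguson, 1973) with parameter $\alpha=MQ$, where $M>0$. Feigin and Tweedie (1989) show that the mean $\int v\,dP(v)$ exists almost surely if and only if

$$\int\log(1+|v|)\,dQ(v)<\infty. \tag{1}$$

We assume (1) throughout. We write $Q_M$ for the law of the mean and put $Q_0=Q$. The family of all Cauchy and degenerate distributions is denoted by $\mathcal C$.

Yamato (1984) proves that $Q_M=Q$ when $Q$ is Cauchy, and that $Q_M\ne Q$ when $Q$ is nondegenerate and has a first moment. Lijoi and Regazzini (2004, Theorem 5) show that $Q_1=Q$ holds only for $Q\in\mathcal C$. Letac and Piccioni (2018) ask whether $Q_N=Q_M$ for some $0\le N<M$ implies $Q\in\mathcal C$. They confirm this in several cases, among them integers $N,M$ with $M-N\le2$. For the general theory of exact fixed points of randomly weighted sums, see Alsmeyer and Meiners (2013).

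These results concern exact equality in law. The stability of characterizations by linear statistics with non-random weights is studied by Yanushkevichius and Yanushkevichiene (1985) and, for the Cauchy law, by Januškevičius and Baliukonytė (2005). We know of no earlier stability estimate for Dirichlet means.

Let $\|F-G\|$ be the supremum of the absolute difference of two distribution functions, and put $D(F)=\inf_{G\in\mathcal C}\|F-G\|$. Fix $0\le N<M$ and let

$$m(z)=\frac{\Gamma(M+1)\,\Gamma(z+N)}{\Gamma(N+1)\,\Gamma(z+M)}.$$

If $m(z)=1$ has non-real roots with $\operatorname{Re}z\ge0$, let $\beta$ be their largest real part; we shall see that $\beta<1$. Define

$$\omega(\varepsilon)=\begin{cases}\varepsilon&\text{if there is no such root (Case I)},\\ \varepsilon\log(e/\varepsilon)&\text{if }\beta=0\text{ (Case II)},\\ \varepsilon^{1-\beta}&\text{if }\beta>0\text{ (Case III)}.\end{cases}$$

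Our main result is that, for $L=N$ and for $L=M$,

$$c\,\omega(\varepsilon)\le\sup\{D(Q_L):\|Q_N-Q_M\|\le\varepsilon\}\le C\,\omega(\varepsilon),\qquad0<\varepsilon\le1. \tag{2}$$

The supremum is over all $Q$ satisfying (1), and the positive constants depend only on $N$ and $M$. Letting $\varepsilon\to0$ gives the exact characterization asked for by Letac and Piccioni.

In Section 2 we derive integral equations for the logarithmic transform of $Q$ and study the associated renewal kernel.

In Section 3 we prove the two bounds in (2) (Propositions 1 and 2). For $N=0$ we show that Cases I, II and III correspond to $M<M_*$, $M=M_*$ and $M>M_*$, where $11<M_*<12$ (Proposition 3). Phase changes governed by a second characteristic root are known for fragmentation trees; see Dean and Majumdar (2002) and Janson and Neininger (2008). The expansion of a renewal function over characteristic roots, used in Lemma 2, is a standard method employed in the latter paper.

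Section 4 gives the consequence for projections of multivariate distributions.

## 2. Preliminaries

We put $\lambda=M-N$, and $L$ stands for either $N$ or $M$. Positive constants $c,C$ and the constants implied by $O(\cdot)$ depend only on $N,M$ and may change from line to line. Logarithms and powers take their principal values.

For real $x$ and $t>0$ let

$$\ell(t)=\ell_x(t)=\int\log\{1+it(v-x)\}\,dQ(v),\qquad p=\ell',\qquad k(t)=k_x(t)=tp(t),$$

and put $A=\operatorname{Re}\ell$ and $J(t)=\int_0^t|p(s)|\,ds$. We use the identity of Cifarelli and Regazzini (1990), stated in the following form in Letac and Piccioni (2018): under (1), for $L>0$,

$$\int\{1+it(v-x)\}^{-L}\,dQ_L(v)=e^{-L\ell(t)}. \tag{3}$$

By translation we take $x=0$ in the computations of this section. We have

$$p(t)=\int\frac{iv\,dQ}{1+itv},\qquad p'(t)=\int\frac{v^2\,dQ}{(1+itv)^2},\qquad A(t)=\frac12\int\log(1+t^2v^2)\,dQ.$$

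Hence $J$ is finite by (1), and

$$t|p'(t)|\le\operatorname{Re}p(t),\qquad 0\le A(t)\le4A(t/2),\qquad\int_0^1|\operatorname{Im}\ell|\,\frac{dt}t\le C\{1+A(1)\}. \tag{4}$$

Moreover $A$ is a convex function of $\log t$, which tends to infinity unless $Q$ is concentrated at $x$.

Let $L>0$ and suppose that $Q$ is not concentrated at $x$. By (3), $e^{-L\ell}$ is the characteristic function of $(x-X)G$, where $X$ has law $Q_L$ and $G$ is an independent gamma variable of shape $L$. It tends to zero, so $Q_L$ has no atom at $x$. Fourier inversion gives the distribution function $F_L$ of $Q_L$ as an absolutely convergent integral:

$$F_L(x)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}e^{-L\ell_x(t)}\,\frac{dt}t. \tag{5}$$

This is the approach of Hannum, Hollander and Langberg (1981) and Regazzini, Guglielmi and Di Nunno (2002).

If $\operatorname{Re}a\ge0$, the member of $\mathcal C$ with location $x+\operatorname{Im}a$ and scale $\operatorname{Re}a$ has $\ell_x(t)=\log(1+at)$. For $a\ne0$ its distribution function at $x$ equals $\frac12-\pi^{-1}\arg a$.

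Put $H_L(u)=(1-e^{-Lu})/L$, with $H_0(u)=u$, and

$$h_L=H_L(\ell),\qquad g_L=th_L'=ke^{-L\ell}.$$

Let $B$ have the beta distribution with parameters $(N+1,\lambda)$. Let $B_L$ have the beta distribution with parameters $(1,L)$, with $B_0=1$.

**LEMMA 1.** *If $\|Q_N-Q_M\|\le\varepsilon$, then for all $t>0$*

$$g_N(t)=E[g_M(Bt)/B]+O(\varepsilon), \tag{6}$$

$$E[g_N(B_Nt)/B_N]=E[g_M(B_Mt)/B_M]+O(\varepsilon), \tag{7}$$

$$E[\operatorname{Im}h_N(B_Nt)/B_N]=E[\operatorname{Im}h_M(B_Mt)/B_M]+O(\varepsilon). \tag{8}$$

*For $Q\in\mathcal C$ the error terms vanish.*

**PROOF.** By (3), or by definition when $L=0$,

$$h_L(t)=\int H_L(\log(1+itv))\,dQ_L,\qquad g_L(t)=\int itv(1+itv)^{-L-1}\,dQ_L.$$

For $\operatorname{Re}w\ge0$, Euler's integral gives

$$E(1+Bw)^{-M-1}=(1+w)^{-N-1},\qquad E(1+B_Lw)^{-L-1}=(1+w)^{-1}.$$

Integrating the second formula in $w$ gives $E[H_L(\log(1+B_Lw))/B_L]=\log(1+w)$.

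Thus the two sides of (6), (7) and (8), without the error terms, are the integrals with respect to $Q_N$ and $Q_M$ of

$$itv(1+itv)^{-N-1},\qquad itv(1+itv)^{-1},\qquad\arctan tv,$$

respectively. Fubini's theorem applies because, for $L>0$, both $iu(1+iu)^{-L-1}$ and $\operatorname{Im}(1+iu)^{-L}$ are $O(\min(|u|,|u|^{-L}))$. The three displayed functions of $v$ have finite total variation, independent of $t$, so integration by parts proves (6)–(8). The last assertion follows from Yamato's theorem. ∎

The beta densities above are bounded on $(0,\frac12]$. Hence, if $B'$ is any of $B,B_N,B_M$,

$$E|f(B't)|\le C\Big\{\frac1t\int_0^t|f(s)|\,ds+\sup_{t/2\le s\le t}|f(s)|\Big\}. \tag{9}$$

For $L>0$ the function $\{(1-b)^{L-1}-1\}/b$ is integrable on $(0,1)$. Therefore, whenever $f(s)/s$ is integrable on $(0,t)$,

$$E[f(B_Lt)/B_L]=L\int_0^tf(s)\,\frac{ds}s+O\Big(\sup_{s\le t}|f(s)|\Big). \tag{10}$$

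This also holds for $L=0$.

Next, $E[f(Bt)/B]=\int_0^\infty K(u)f(te^{-u})\,du$, where

$$K(u)=\frac{\Gamma(M+1)}{\Gamma(N+1)\Gamma(\lambda)}\,e^{-Nu}(1-e^{-u})^{\lambda-1}.$$

The Laplace transform of $K$ is $m$. Let $R=\sum_{n\ge1}K^{*n}$.

Let $W(s)$ be $1$, $1+s$ or $e^{\beta s}$ in Cases I, II and III respectively. Then $\omega(\varepsilon)=\varepsilon W(\log(1/\varepsilon))$.

**LEMMA 2.** *The equation $m(z)=1$ has finitely many roots in $\operatorname{Re}z\ge0$, all simple. Apart from $z=1$ they are non-real and have real part less than 1. Case I holds if $\lambda\le4$. In all cases $R(u)=-e^u/m'(1)+R_1(u)$, where*

$$\int_0^s|R_1(u)|\,du\le CW(s),\qquad\int_0^\infty e^{-u}|R_1(u)|\,du<\infty. \tag{11}$$

**PROOF.** By Stirling's formula, $m(z)=O(|z|^{-\lambda})$ and $m'(z)=O(|z|^{-\lambda-1})$ as $|z|\to\infty$ in $\operatorname{Re}z\ge-1$. So there are finitely many roots in that half-plane.

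The function $m$ decreases strictly on $(0,\infty)$, with $m(1)=1$ and $m'(1)<0$. Also $|m(z)|<m(\operatorname{Re}z)$ for non-real $z$ with $\operatorname{Re}z>0$. This locates the roots.

With $\psi=\Gamma'/\Gamma$ we have

$$-\frac{m'(z)}{m(z)}=\psi(z+M)-\psi(z+N)=\sum_{j\ge0}\frac{\lambda}{(z+N+j)(z+M+j)}. \tag{12}$$

If $\operatorname{Re}z\ge0$ and $\operatorname{Im}z>0$, each term has negative imaginary part, so the roots are simple. For such $z$, a branch of $-\arg m(z)$ is $\int_N^M\operatorname{Im}\psi(z+s)\,ds$, whose integrand is positive. When $\lambda\le4$ it is at most $\sum_{j=0}^3\arg(z+N+j)<2\pi$, so $m(z)\ne1$.

For $\operatorname{Re}z>1$ the Laplace transform of $uR(u)$ is $-\{m/(1-m)\}'$. Its only singularities are at the roots, and it is $O(|z|^{-\lambda-1})$. Choose $\sigma_0\in(0,1)$ so that no root has real part in $[-\sigma_0,0)$. Moving the inversion contour to $\operatorname{Re}z=-\sigma_0$ gives, almost everywhere,

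$$R(u)=-\sum_\zeta\frac{e^{\zeta u}}{m'(\zeta)}+O(e^{-\sigma_0u}/u),$$

the sum being over the roots with $\operatorname{Re}\zeta\ge0$. Since $R$ is integrable on $(0,1)$, (11) follows. ∎

## 3. Univariate case

In Lemmas 3 and 4 we suppose that $Q$ is nondegenerate, that $\|Q_N-Q_M\|\le\varepsilon$, and that $x$ is fixed. We write $\eta=\omega(\varepsilon)$.

Let $\rho>0$ be a small number, and suppose $0<\varepsilon\le\rho$. The function $J$ is continuous and increases from $0$ to $\infty$. After a change of scale we may therefore assume that

$$J(1)=\rho.$$

Constants do not depend on $\rho$ until it is fixed, in terms of $N,M$, in the proof of Lemma 4.

The first step uses the positivity of $Q$, through (4), to obtain a closed differential inequality.

**LEMMA 3.** *If $\rho$ is small enough, then*

$$J(t)+|k(t)|\le C(\rho t+\varepsilon),\qquad0<t\le1.$$

**PROOF.** Let $\sigma(b)=c_1\{(1-b)^N-(1-b)^M\}/b$, with $c_1$ chosen so that $\sigma$ is a probability density on $(0,1)$. It is bounded, and it is bounded away from zero on $(0,\frac12]$. Put

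$$\bar p(t)=\int_0^1p(bt)\sigma(b)\,db.$$

Since $\operatorname{Re}p\ge0$, (4) gives $t\operatorname{Re}\bar p(t)\ge cA(t/2)\ge cA(t)/4$. It also gives

$$\int_0^t|p(s)-p(t)|\,ds\le\int_0^ts|p'(s)|\,ds\le A(t),\qquad\sup_{t/2\le s\le t}|p(s)-p(t)|\le\frac{2A(t)}t.$$

Consequently $t|p(t)-\bar p(t)|\le CA(t)\le Ct|\bar p(t)|$, and

$$J(t)+t\sup_{t/2\le s\le t}|p(s)|\le Ct|\bar p(t)|,\qquad t|\bar p(t)|\le CJ(t). \tag{13}$$

Now $b\sigma(b)=c_1\{\Pr(B_M\le b)-\Pr(B_N\le b)\}$. By (4) we may differentiate under the integral sign and use Fubini's theorem, obtaining

$$t\bar p\,'(t)=c_1\{Ep(B_Nt)-Ep(B_Mt)\}.$$

We have $g_L(s)/s=p(s)e^{-L\ell(s)}$, and $|e^{-L\ell(s)}-1|\le LJ(t)$ for $s\le t$. Thus (7), (9) and (13) yield

$$|\bar p\,'(t)|\le C_1\{\varepsilon/t^2+|\bar p(t)|^2\}.$$

By (13), $|\bar p(1)|\le C_2\rho$. We claim that $|\bar p(t)|<2C_2\rho+2C_1\varepsilon/t$ on $(0,1]$. If not, let $t$ be the largest point where this fails. Integration over $(t,1)$ gives

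$$|\bar p(t)|\le C_2\rho+C_1\varepsilon/t+8C_1(C_2^2\rho^2+C_1^2\varepsilon^2/t).$$

For small $\rho$ this is less than the claimed bound, because $\varepsilon\le\rho$. This contradiction proves the claim, and (13) completes the proof. ∎

Define $a$ by $k(1)=a/(1+a)$. Then $|a|\le C\rho$. The Cauchy–Schwarz inequality gives $|k|^2\le\operatorname{Re}k$, so $\operatorname{Re}a\ge0$.

A star will mark a quantity formed from $\ell^*(t)=\log(1+at)$ in place of $\ell$. The starred quantities satisfy (6)–(8) without error, and $J^*(t)+|k^*(t)|\le C\rho t$. Put

$$r=g_N-g_N^*,\qquad\delta=\ell-\ell^*,\qquad Y(t)=\sup_{s\le t}|r(s)|,\qquad Z(t)=\sup_{s\le t}|\delta(s)|.$$

We shall use the identities

$$g_M-g_M^*=e^{-\lambda\ell}r+g_N^*(e^{-\lambda\ell}-e^{-\lambda\ell^*}),\qquad k-k^*=e^{N\ell}r+g_N^*(e^{N\ell}-e^{N\ell^*}). \tag{14}$$

**LEMMA 4.** *One can fix $\rho$, depending only on $N,M$, so that for all sufficiently small $\varepsilon$*

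$$Y(1)+Z(1)\le C\eta,\qquad|a|\ge\rho/2.$$

**PROOF.** Let $t\le1$. By (14), $|g_M-g_M^*|\le Y(t)+C\rho Z(t)$ on $(0,t]$. Subtract the starred version of (7) from (7), and apply (10). Since $L\int_0^tg_L\,ds/s=1-e^{-L\ell(t)}$, we get

$$\big|(e^{-N\ell}-e^{-M\ell})(t)-(e^{-N\ell^*}-e^{-M\ell^*})(t)\big|\le C\{\varepsilon+Y(t)+\rho Z(t)\}.$$

The derivative of $e^{-Nu}-e^{-Mu}$ is $\lambda+O(\rho)$ for $|u|\le C\rho$. So, for small $\rho$, the left side is at least $\lambda|\delta(t)|/2$. Taking suprema and absorbing the last term, we find

$$Z(t)\le C\{\varepsilon+Y(t)\}. \tag{15}$$

By (14) and Lemma 3, for $s\le t$,

$$|(g_M-g_M^*-r)(s)|\le C\rho s\{Y(t)+Z(t)\}+C\varepsilon|r(s)|.$$

Also $E[|r(Bt)|/B]\le C$, by (9) and Lemma 3. Thus (6) and (15) give

$$r(t)=E[r(Bt)/B]+O(\varepsilon+\rho tY(t)).$$

Lemma 3 further gives $Y(\varepsilon)\le C\varepsilon$ and $\int_0^\varepsilon|r|\,ds/s\le C\varepsilon$. Hence the event $\{Bt<\varepsilon\}$ contributes $O(\varepsilon)$ to the last expectation.

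Put $S=\log(1/\varepsilon)$ and $\tilde r(s)=r(\varepsilon e^s)$ for $0\le s\le S$. Define the finite number

$$X=\sup_{0\le s\le S}\frac{Y(\varepsilon e^s)}{\varepsilon W(s)}.$$

We have shown that $\tilde r=K*\tilde r+f$ on $[0,S]$, where

$$|f(s)|\le C\varepsilon+C\rho X\varepsilon W(s)e^{s-S}. \tag{16}$$

The bounded solution of this renewal equation is $\tilde r=f+R*f$. By Lemma 2 there is a complex number $\gamma$ such that

$$\tilde r(s)-\gamma e^s=f(s)+\frac1{m'(1)}\int_s^Se^{s-u}f(u)\,du+(R_1*f)(s).$$

The function $W$ is nondecreasing, and for some $\beta'\in(0,1)$,

$$W(u)\le CW(s)e^{\beta'(u-s)},\qquad u\ge s\ge0. \tag{17}$$

We estimate the integral by (16) and (17). For the convolution we apply the first bound in (11) to the first term of (16), and the second bound to the second term. The result is

$$|\tilde r(s)-\gamma e^s|\le C(1+\rho X)\varepsilon W(s). \tag{18}$$

Since $k(1)=k^*(1)$, (15) gives

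$$|\tilde r(S)|\le C\rho Z(1)\le C(1+\rho X)\varepsilon W(S).$$

Therefore (18) at $s=S$, together with (17), shows that $|\gamma|e^s\le C(1+\rho X)\varepsilon W(s)$ on $[0,S]$. Using (18) again, and $Y(\varepsilon)\le C\varepsilon$, we obtain $X\le C(1+\rho X)$.

Now fix $\rho$ so small that this implies $X\le2C$. Then $Y(1)\le C\eta$, and $Z(1)\le C\eta$ by (15).

Finally, (14) gives $|k-k^*|\le C\eta$ on $(0,1]$. Since $|p^*|\le|a|$,

$$\rho=J(1)\le J(\varepsilon)+|a|+C\eta\log(1/\varepsilon).$$

The first and last terms on the right tend to zero with $\varepsilon$, uniformly in $Q$ and $x$. ∎

The next lemma is invariant under changes of location and scale, so it is stated without the normalization.

**LEMMA 5.** *There is $\varepsilon_0=\varepsilon_0(N,M)>0$ with the following property. If $Q$ is nondegenerate and $\|Q_N-Q_M\|\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, then for every $x$ there is $a=a(x)\ne0$, with $\operatorname{Re}a\ge0$, such that*

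$$\Big|k_x(t)-\frac{at}{1+at}\Big|\le C\eta\qquad(0<t\le20/|a|), \tag{19}$$

$$\Big|F_M(x)-\frac12+\frac{\arg a}\pi\Big|\le C\eta. \tag{20}$$

**PROOF.** Normalize as above and take $a$ from Lemma 4. For $t\ge1$ we have $ct\le|1+at|\le Ct$ and $|g_N^*(t)|\le Ct^{-N}$. Put $T=\eta^{-1/M}$.

*The range $1\le t\le T$.* Let $T'$ be the largest number in $[1,T]$ such that $|\delta|\le1/(M+1)$ on $[1,T']$. On that interval

$$|h_N-h_N^*|=|e^{-N\ell^*}H_N(\delta)|\ge ct^{-N}|\delta|.$$

On the other hand $t(h_N-h_N^*)'=r$, and $|(h_N-h_N^*)(1)|\le C\eta$. It follows, using (14) for the second inequality, that on $[1,T']$

$$|\delta(t)|\le Ct^N(1+\log t)\{\eta+Y(t)\},\qquad|(g_M-g_M^*)(t)|\le Ct^{-\lambda}(1+\log t)\{\eta+Y(t)\}. \tag{21}$$

For $t\ge1$, the event $\{Bt\le1\}$ contributes to $E[(g_M-g_M^*)(Bt)/B]$ a constant multiple of

$$\int_0^1(g_M-g_M^*)(s)\,(s/t)^N(1-s/t)^{\lambda-1}\,\frac{ds}s.$$

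This is $O(\eta)$. On $[\frac12,1]$ we use $|g_M-g_M^*|\le C\eta$. On $(0,\frac12]$ we integrate by parts: there $|h_M-h_M^*|\le C\eta$, and $(s/t)^N(1-s/t)^{\lambda-1}$ is bounded and of bounded variation, uniformly in $t$.

With $V(s)=\eta+Y(e^s)$, (6) and (21) now give

$$|r(e^s)|\le C\eta+C\int_0^sK(s-u)(1+u)e^{-\lambda u}V(u)\,du,\qquad0\le s\le\log T'.$$

The kernel $K$ is locally integrable and is bounded away from the origin. Splitting off a sufficiently short interval next to $u=s$, and taking suprema, we obtain

$$V(s)\le C\eta+\tfrac12V(s)+C\int_0^s(1+u)e^{-\lambda u}V(u)\,du.$$

Gronwall's inequality yields $V\le C\eta$. By (21), $|\delta|\le C\eta^{\lambda/M}(1+\log T)$ on $[1,T']$, which tends to zero with $\varepsilon$. So $T'=T$ when $\varepsilon_0$ is small.

Since $20/|a|\le40/\rho$, (14) now proves (19). We also obtain

$$\int_1^T|e^{-M\ell}-e^{-M\ell^*}|\,\frac{dt}t\le C\eta\int_1^\infty t^{-\lambda}(1+\log t)\,\frac{dt}t\le C\eta. \tag{22}$$

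*The range $t\ge T$.* We have $A(T)\ge\log T-C$ and $A(1)\le\rho$. Convexity in $\log t$ therefore gives $A(t)\ge A(T)+\frac12\log(t/T)$ for $t\ge T$, when $\varepsilon_0$ is small. Hence

$$\int_T^\infty\big(|e^{-M\ell}|+|e^{-M\ell^*}|\big)\frac{dt}t\le CT^{-M}=C\eta. \tag{23}$$

*The range $t\le1$.* Subtract the starred version of (8) from (8) at $t=1$. By (10) and Lemma 4,

$$\int_0^1\operatorname{Im}\{M(h_M-h_M^*)-N(h_N-h_N^*)\}\,\frac{dt}t=O(\eta).$$

With $\Psi=H_N-H_M$, the expression in braces equals

$$\lambda(h_M-h_M^*)-N\{\Psi(\ell)-\Psi(\ell^*)\}.$$

The function $\Psi$ is real on the real axis, and $|\Psi'(u)|\le\lambda|u|$ for $\operatorname{Re}u\ge0$. On $[\varepsilon,1]$, Lemmas 3 and 4 thus give $|\Psi(\ell)-\Psi(\ell^*)|\le Ct\eta$. On $(0,\varepsilon]$ we have $|\operatorname{Im}\Psi(\ell)|\le C\varepsilon|\operatorname{Im}\ell|$, and likewise for $\ell^*$; by (4), this interval contributes $O(\varepsilon)$. Since $e^{-M\ell}=1-Mh_M$, we conclude that

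$$\int_0^1\operatorname{Im}(e^{-M\ell}-e^{-M\ell^*})\,\frac{dt}t=O(\eta). \tag{24}$$

Applying (5) to $\ell$ and to $\ell^*$, and adding (22)–(24), we obtain (20). ∎

It remains to show that the parameters $a(x)$ belong, approximately, to a single Cauchy distribution.

**PROPOSITION 1.** *Let $0\le N<M$, and let $Q$ satisfy (1). If $\|Q_N-Q_M\|\le\varepsilon$ with $0<\varepsilon\le1$, then*

$$D(Q_N)+D(Q_M)\le C\omega(\varepsilon),$$

*where $C$ depends only on $N,M$. In particular, $Q_N=Q_M$ if and only if $Q\in\mathcal C$.*

**PROOF.** It is enough to bound $D(Q_M)$, for nondegenerate $Q$ and small $\varepsilon$. Since $F_M$ is continuous, we can choose the origin so that $F_M(0)=\frac12$. We choose the scale so that $|a(0)|=1$. Then (20) gives $a(0)=1+O(\eta)$, and (19) gives

$$\int\frac{dQ(v)}{1+v^2}=\operatorname{Re}\{1-k_0(1)\}\ge\frac38.$$

If $y\ge1+|x|$, then $y^2+(v-x)^2\le3y^2(1+v^2)$. Hence

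$$\operatorname{Re}\{1-k_x(1/y)\}=\int\frac{y^2\,dQ(v)}{y^2+(v-x)^2}\ge\frac18. \tag{25}$$

At $t=20/|a(x)|$, however, (19) gives $|1-k_x(t)|<\frac18$. Therefore (19) applies at $t=1/y$ whenever $y\ge1+|x|$.

Let $G(z)=\int(z-v)^{-1}dQ(v)$ and $f(z)=1/G(z)-z$. Both are holomorphic in the upper half-plane, and $iyG(x+iy)=1-k_x(1/y)$. By (19) and (25),

$$|f(x+iy)-\{ia(x)-x\}|\le C\eta y,\qquad y\ge1+|x|. \tag{26}$$

Take $z_0=x_0+iy_0$ with $y_0\ge3(1+|x_0|)$. The disc $|z-z_0|\le y_0/4$ lies in the region of (26). On this disc, therefore,

$$\Phi(z)=\int_0^{y_0}\{f(z+is)-f(z)\}\,ds=O(\eta y_0^2).$$

Cauchy's estimate gives $\Phi'(z_0)=O(\eta y_0)$. But

$$\Phi'(z_0)=-i\{f(z_0+iy_0)-f(z_0)\}-y_0f'(z_0),$$

and the difference in braces is $O(\eta y_0)$ by (26). Thus $f'(z_0)=O(\eta)$.

Integrate $f'$ along the segment from $3i$ to $x+3i(1+|x|)$, and apply (26) at both ends. This gives

$$a(x)=1-ix+O(\eta(1+|x|)).$$

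So $\arg a(x)=-\arctan x+O(\eta)$. By (20), $F_M(x)=\frac12+\pi^{-1}\arctan x+O(\eta)$ uniformly in $x$, which proves the inequality.

If $Q_N=Q_M$, letting $\varepsilon\to0$ gives $Q_M\in\mathcal C$, since $\mathcal C$ is weakly closed. By (3) and Yamato's theorem, $Q$ and $Q_M$ then have the same functions $\ell_x$. They therefore have the same Stieltjes transform, so $Q=Q_M\in\mathcal C$. The converse is Yamato's theorem. ∎

We next show that the order cannot be improved.

**PROPOSITION 2.** *Let $0\le N<M$. There is $c=c(N,M)>0$ such that, for every $0<\varepsilon\le1$, some $Q$ with a density bounded by $2/\{\pi(1+x^2)\}$ satisfies*

$$\|Q_N-Q_M\|\le\varepsilon,\qquad\min\{D(Q_N),D(Q_M)\}\ge c\,\omega(\varepsilon).$$

**PROOF.** It suffices to treat small $\varepsilon$ and to obtain $\|Q_N-Q_M\|\le C\varepsilon$. Let $F^\circ$ be the standard Cauchy distribution function.

*A family of perturbations.* Let $u$ be holomorphic in the upper half-plane. Suppose that, on $\operatorname{Im}w\ge1$, it tends to zero at infinity and satisfies

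$$|u'(w)|\le|w|^{-2}. \tag{27}$$

Define $Q$ by

$$\pi Q((x,\infty))=\operatorname{Im}\{\log w+u(w)\},\qquad w=x+i.$$

By (27), this is a probability distribution with the required bound on its density. For $\operatorname{Im}z>0$ we have

$$\int\log(z-v)\,dQ(v)=\log(z+i)+u(z+i).$$

Indeed, the imaginary parts are bounded harmonic functions with the same boundary values, and the difference of the two sides tends to zero as $z\to i\infty$. It follows that $\ell_x(1/y)=\log\{(w+iy)/(iy)\}+u(w+iy)$.

Put $\mathcal S_0f=f$ and, for $L>0$,

$$\mathcal S_Lf(w)=L\int_0^\infty\Big(\frac{iy}{w+iy}\Big)^Lf(w+iy)\,\frac{dy}y.$$

By (5), or by definition when $L=0$,

$$F_L(x)=F^\circ(x)-\pi^{-1}\operatorname{Im}\mathcal S_L[H_L(u)](w),\qquad w=x+i. \tag{28}$$

For $\operatorname{Re}s>0$,

$$\mathcal S_L[w^{-s}]=m_L(s)w^{-s},\qquad m_L(s)=\frac{\Gamma(L+1)\Gamma(s)}{\Gamma(s+L)}. \tag{29}$$

This is a beta integral for imaginary $w$, and it extends by analytic continuation. Note that $m=m_M/m_N$.

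Since $|w+iy|$ is comparable with $|w|+y$, we also have the following bound. If $|f(w)|\le\chi(|w|)$ on $\operatorname{Im}w\ge1$, then on that half-plane

$$|\mathcal S_Lf|\le C\Big\{\sup_{s\ge1}\chi(s)+\int_1^\infty\chi(s)\,\frac{ds}s\Big\}. \tag{30}$$

All estimates below are for $\operatorname{Im}w\ge1$, and $c_0\in(0,1)$ is a sufficiently small constant.

*Case I.* Take $\zeta=2$ and $u=\varepsilon w^{-2}$. Then (27) holds, and by (29) and (30),

$$\mathcal S_L[H_L(u)]=\varepsilon m_L(2)w^{-2}+O(\varepsilon^2).$$

Hence $\|Q_N-Q_M\|\le C\varepsilon$.

*Case II.* Let $\zeta$ be a purely imaginary root. Put $X=i/(\varepsilon w)$ and

$$u(w)=c_0\varepsilon w^{-\zeta}\log(1+X).$$

Here $\operatorname{Re}X>0$ and $|w^{-\zeta}|\le C$. Thus $|u'|\le Cc_0\varepsilon|X|/|w|=Cc_0|w|^{-2}$, which gives (27). Also $|u|^2\le C\varepsilon^2|X|=C\varepsilon/|w|$, so (30) gives $\mathcal S_L[H_L(u)-u]=O(\varepsilon)$.

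The Mellin–Barnes integral for $\log(1+X)$ and (29) yield

$$\mathcal S_Lu(w)=\frac{c_0\varepsilon w^{-\zeta}}{2\pi i}\int_{\operatorname{Re}s=1/2}m_L(\zeta+s)\,\frac{\pi X^s}{s\sin\pi s}\,ds.$$

The integrand decays exponentially, uniformly in $\arg X$, because $|\arg X|<\pi/2$. For $|X|\le1$ the expression is $O(\varepsilon)$.

For $|X|>1$ move the contour to $\operatorname{Re}s=-\frac12$. It crosses a double pole at $0$ and, if $L>0$, a simple pole at $-\zeta$. The latter has a bounded residue, so

$$\mathcal S_Lu(w)=c_0\varepsilon\,m_L(\zeta)w^{-\zeta}\log X+O(\varepsilon).$$

As $m_N(\zeta)=m_M(\zeta)$, (28) gives $\|Q_N-Q_M\|\le C\varepsilon$.

*Case III.* Let $\zeta$ be a root with real part $\beta$, and choose an integer $n\ge1$ with $(n+1)(1-\beta)\ge1$. For a polynomial $U(\xi)=\xi+b_2\xi^2+\dots+b_n\xi^n$, write $H_L(U(\xi))=\sum_{j\ge1}b_{L,j}\xi^j$.

We have $b_{L,1}=1$, and for $2\le j\le n$ the difference $b_{L,j}-b_j$ depends only on the earlier coefficients. Moreover $m(j\zeta)\ne1$ for $j\ge2$, since $j\zeta$ is non-real with real part greater than $\beta$. We can therefore choose $b_2,\dots,b_n$ successively so that

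$$m_N(j\zeta)b_{N,j}=m_M(j\zeta)b_{M,j},\qquad1\le j\le n. \tag{31}$$

Put

$$\xi=c_0\varepsilon^{1-\beta}w^{-\zeta},\qquad u(w)=\frac{U(\xi)}{1-i\varepsilon w},\qquad\chi(s)=\frac{(\varepsilon s)^{1-\beta}}{1+\varepsilon s}.$$

Since $|1-i\varepsilon w|$ is comparable with $1+\varepsilon|w|$,

$$|u'(w)|\le Cc_0|w|^{-2}\chi(|w|),\qquad|u(w)-U(\xi)|\le C\varepsilon\chi(|w|),\qquad|\xi|^{n+1}\le C\varepsilon|w|^{-\beta}.$$

The first inequality gives (27). The other two, with (29) and (30), give

$$\mathcal S_L[H_L(u)]=\sum_{j=1}^nm_L(j\zeta)b_{L,j}\xi^j+O(\varepsilon).$$

By (28) and (31), $\|Q_N-Q_M\|\le C\varepsilon$.

*The distance from $\mathcal C$.* In each case we have shown that, for fixed $x$ and $\varepsilon\to0$,

$$F_L(x)=F^\circ(x)+\omega(\varepsilon)\{\operatorname{Im}(bw^{-\zeta})+o(1)\},\qquad w=x+i,$$

with a constant $b\ne0$ and with $\zeta\ne0,1$.

Suppose that $D(Q_L)=o(\omega(\varepsilon))$ along a sequence, and choose members of $\mathcal C$ within $o(\omega(\varepsilon))$ of $Q_L$. The values of their distribution functions at $x=\pm1$ show that their location and scale are within $O(\omega(\varepsilon))$ of $0$ and $1$. Expanding to first order in these two parameters, along a subsequence, gives

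$$\operatorname{Im}(bw^{-\zeta})=\operatorname{Im}(b'w^{-1})\qquad\text{on }\operatorname{Im}w=1$$

for some complex $b'$. Both functions are bounded on $\operatorname{Im}w\ge1$, so $bw^{-\zeta}-b'w^{-1}$ is constant there. This is impossible, since $1$, $w^{-1}$ and $w^{-\zeta}$ are linearly independent. ∎

Propositions 1 and 2 prove (2). We now make the result explicit for Yamato's comparison of $Q_M$ with $Q$.

**PROPOSITION 3.** *Let $N=0$. There is $M_*\in(11,12)$ such that Case I holds for $M<M_*$, Case II for $M=M_*$, and Case III for $M>M_*$. Moreover,*

$$1-\beta\sim\frac{\pi^4}{3(\log M)^3}\qquad(M\to\infty).$$

**REMARK.** Thus, for $0<M\le11$ and every $Q$ satisfying (1),

$$\|Q_M-Q\|\ge c(M)\,D(Q).$$

For $M\ge12$ no such inequality holds. No positive Hölder exponent is valid for all $M$.

**PROOF.** On the closed first quadrant, with the origin removed, put

$$\Lambda(z)=\log\Gamma(z+M)-\log\Gamma(z)-\log\Gamma(M+1).$$

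The roots are the points where $\Lambda\in2\pi i\mathbb Z$. By (12), $\operatorname{Im}\Lambda'(x+iy)<0$ for $y>0$, so $\operatorname{Re}\Lambda$ increases strictly with $y$.

For $0\le x<1$, $\operatorname{Re}\Lambda$ is negative for small $y$ and tends to infinity with $y$. Its non-real zeros therefore form a smooth curve $y=y(x)$, $0\le x<1$, joining a point $i\tau_M$ to the point $1$. Along this curve,

$$\frac d{dx}\operatorname{Im}\Lambda=\frac{|\Lambda'|^2}{\operatorname{Im}\Lambda'}<0.$$

So $\operatorname{Im}\Lambda$ increases from $0$ to $\Theta(M)=\operatorname{Im}\Lambda(i\tau_M)$ as $x$ decreases from $1$ to $0$. Cases I, II and III correspond to $\Theta(M)<2\pi$, $\Theta(M)=2\pi$ and $\Theta(M)>2\pi$. In the last two cases, the unique solution of $\Lambda=2\pi i$ has real part $\beta$.

By Lemma 2 we need only consider $M\ge4$. The product formula for the gamma function gives

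$$e^{2\operatorname{Re}\Lambda(i\tau)}=\frac{\tau\sinh\pi\tau}{\pi M^2}\prod_{j\ge0}\Big(1+\frac{\tau^2}{(M+j)^2}\Big)^{-1}.$$

At $\tau=\sqrt{M-1}\ge\sqrt3$ the right side is at least $9\sinh(\pi\tau)/(16\pi e\tau^3)>1$. Hence $\tau_M^2<M-1$.

For $0<\tau^2\le M-1$, the series for $\psi$ gives

$$\frac{\partial}{\partial M}\operatorname{Re}\Lambda(i\tau)\le-\frac1M+\tau^2\sum_{j\ge0}\frac1{(M+j)^3}<0,$$

$$\frac{\partial}{\partial\tau}\operatorname{Im}\Lambda(i\tau)=\operatorname{Re}\psi(M+i\tau)-\operatorname{Re}\psi(1+i\tau)\ge\psi(M)-\psi(1+\tau^2)\ge0. \tag{32}$$

The first inequality shows that $\tau_M$ increases with $M$. Also $\partial\operatorname{Im}\Lambda(i\tau)/\partial M=\operatorname{Im}\psi(M+i\tau)>0$. Together with (32), this shows that the continuous function $\Theta$ is strictly increasing on $[4,\infty)$.

For integer $M$,

$$e^{2\operatorname{Re}\Lambda(i\tau)}=\frac{\tau^2}{M^2}\prod_{j=1}^{M-1}\Big(1+\frac{\tau^2}{j^2}\Big),\qquad\operatorname{Im}\Lambda(i\tau)=\frac\pi2+\sum_{j=1}^{M-1}\arctan\frac\tau j.$$

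Direct evaluation gives

$$29.1<\prod_{j=1}^{10}(1+4/j^2)<29.3,\qquad4.58<\sum_{j=1}^{10}\arctan(2/j)<4.59.$$

Since $2.05^2\times29.1>121$ and $4\times29.3\times125/121<144$, we have $\tau_{11}<2.05$ and $\tau_{12}>2$. By (32) and the concavity of $\arctan$,

$$\Theta(11)<\frac\pi2+1.025\times4.59<2\pi<\frac\pi2+4.58+\arctan\frac2{11}<\Theta(12).$$

This proves the assertion about $M_*$.

Finally, put $\nu=\psi(M+1)-\psi(1)$ and $\kappa=\psi'(1)-\psi'(M+1)$. Then $\nu\sim\log M$ and $\kappa\to\pi^2/6$. Uniformly in $M$ and $|s|\le\frac12$,

$$\Lambda(1+s)=\nu s-\tfrac12\kappa s^2+O(|s|^3).$$

By Rouché's theorem, $\Lambda(1+s)=2\pi i$ has a solution $s=2\pi i/\nu+O(\nu^{-2})$. Substituting it in the expansion and taking real parts gives

$$1-\beta=-\operatorname{Re}s=2\pi^2\kappa\,\nu^{-3}+O(\nu^{-4}).\qquad∎$$

## 4. Multivariate case

Now let $Q$ be a distribution on $\mathbb R^d$ satisfying (1), with $|v|$ the Euclidean norm. Let $Q_L$ be the law of the mean vector, again with $Q_0=Q$. Here $\|F-G\|$ denotes the supremum of $|F(H)-G(H)|$ over closed half-spaces $H$, and $F^\theta$ denotes the image of $F$ under $v\mapsto\theta'v$.

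**PROPOSITION 4.** *Let $0\le N<M$. There are $c,C>0$, depending on $N,M$ but not on $d$, such that for $0<\varepsilon\le1$ and $L\in\{N,M\}$,*

$$c\,\omega(\varepsilon)\le\sup\big\{D((Q_L)^\theta):\ \theta\in\mathbb R^d,\ \|Q_N-Q_M\|\le\varepsilon\big\}\le C\,\omega(\varepsilon).$$

*Moreover, $Q_N=Q_M$ if and only if every projection of $Q$ is Cauchy or degenerate.*

**PROOF.** The image of a Dirichlet process under a measurable map is a Dirichlet process with the image parameter. Hence $(Q_L)^\theta=(Q^\theta)_L$, and Proposition 1 gives the upper bound. Together with the Cramér–Wold theorem it also gives the last assertion. For the lower bound, place the distributions of Proposition 2 on a coordinate axis. ∎

**REMARK.** Proposition 4 approximates each projection separately. We do not claim that a single multivariate Cauchy distribution approximates all the projections at this rate.
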